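# THE COST OF NUMERICAL STABILITY FOR COMPLEX RATIONAL PROGRAMS AND ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study programs and stationary iterations which use the four arithmetic operations, make no comparisons, and are stable for almost all complex data. Iterations must be regular at the solution and may carry memory or rational auxiliary variables. Errors are counted to first order, and each operand of an addition may be perturbed. For a polynomial $f$ and a given data vector, we prove that a stable program for $f$ exists if and only if a stable iteration for $f(x,y)=b$ exists, and we give an algebraic criterion for both.

For the equation $\det(A+xI)=b$ of order $n$, a Newton step costs $O(n^3)$ operations. The cheapest iteration which is stable with respect to the coefficients of this polynomial costs $2^{n+O(\log n)}$ operations per step, however large a stability constant is allowed. With respect to the entries of $A$, no stable iteration exists for $n\ge3$. The exponential bound for evaluating a determinant also holds when only results of operations are perturbed, provided the error bound has no second-order remainder.

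## 1. INTRODUCTION

The cost of a method for nonlinear equations is usually counted in exact arithmetic, and its numerical stability is examined afterwards. This practice presumes that stability is cheap. We show that for rational methods on complex data it can be exponentially expensive, or unattainable.

Woźniakowski (1975) defined stability and well-behavior relative to a *data vector*, the parameters to which rounding errors are attributed. He proved that Newton iteration is well-behaved whenever the function has a well-behaved evaluation. He also proposed to seek the best conditioned data vector for which such an evaluation exists. Three questions arise:

- For which data vectors does such an evaluation exist?
- Can some other iteration be stable when it does not?
- What does it cost?

We consider polynomial equations and methods built from $+,-,\times,/$ without comparisons (Section 2). In the first-order sense this class is powerful. For instance, by Woźniakowski's theorem, Newton correction turns elimination without pivoting into a well-behaved iteration for almost all linear systems. A lower bound must therefore allow for unstable intermediate results whose errors are corrected later.

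Section 3 proves an identity which relates the sensitivities of any program to the factorization of its result. In Section 4 it gives a necessary and sufficient condition for stability, which answers the first two questions for this class. Section 5 proves an exponential gap between cost and stable cost, sharp up to a polynomial factor. Section 6 gives equations with no stable rational iteration, and a map which has a stable program but no well-behaved one.

These results use a rounding model which perturbs the operands of additions. Theorem 5.4 proves the exponential bound for evaluation in the usual model, for error bounds without a remainder term. First-order bounds in the usual model remain open.

The closest earlier result is due to Miller (1975). He showed that a strong stability requirement forces $n^3$ multiplications in matrix multiplication by programs without division. Holtz and Shomron (2009) survey the relation between speed and stability in linear algebra. Demmel, Dumitriu and Holtz (2005) study which polynomials can be evaluated with small relative error.

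Exponential lower bounds are known for programs with neither subtraction nor division (Valiant (1980), Jerrum and Snir (1982)). Our counting of monomials in Lemma 5.1 comes from that theory. Those bounds do not extend to divisions, which can shorten such programs exponentially (Fomin, Grigoriev and Koshevoy (2016)). The elimination of divisions by Strassen (1973) gives no control of rounding errors. We know of no earlier superpolynomial lower bound for stable programs with all four operations.

The expression (3.2) is a form of the entropy symbol from the theory of the infinitesimal dilogarithm (Cathelineau (1996), Elbaz-Vincent and Gangl (2002)). Linear error propagation is classical (Bauer (1974)). The construction in Theorem 4.1 is a first-order correction in the spirit of Langlois (2001).

## 2. PROGRAMS, DATA VECTORS AND ITERATIONS

A *program* is a finite list of nodes. A node is an input, a complex constant, or $u\circ v$, where $u,v$ are earlier nodes and $\circ\in\{+,-,\times,/\}$. Some nodes are designated as outputs. No divisor may vanish identically. Subtractions are counted as additions. "Almost all" means outside the zero set of some nonzero polynomial.

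Let $\zeta$ be the relative precision. Except in Theorem 5.4 we use the model

$$\text{(2.1)}\qquad fl(u\pm v)=u(1+\delta_1)\pm v(1+\delta_2),\qquad fl(u\circ v)=(u\circ v)(1+\delta_3)\quad(\circ=\times,/),$$

with arbitrary $|\delta_i|\le\zeta$. This is the model without a guard digit (Higham (2002), Section 2.4). The usual model is

$$\text{(2.2)}\qquad fl(u\circ v)=(u\circ v)(1+\delta),\quad|\delta|\le\zeta,\quad\text{for all four operations.}$$

Our upper bounds hold in both models, with complex errors. Our lower bounds use only real errors.

Let $f$ be a polynomial in $z=(x,y)\in\mathbb C\times\mathbb C^{m-1}$ with $f_x\not\equiv0$. We evaluate $f$, or solve

$$\text{(2.3)}\qquad f(x,y)=b$$

for $x$. A data vector matters only through the error which its perturbation causes. We therefore call a continuous function $\beta:\mathbb C^m\to[0,\infty)$ a *gauge* for $f$ if

$$|f|+\sum_i|z_i\,\partial_if|\le C\beta$$

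for some constant $C$. A data vector $d$, with $f=f(z;d)$, gives the gauge $|f|+\sum_i|z_i\partial_if|+\|f'_d\|\,\|d\|$. We shall use two gauges:

$$\beta_c(z)=\sum_M|c_Mz^M|\quad\text{for } f=\sum_Mc_Mz^M,\qquad\qquad\beta_z(z)=|f(z)|+\|z\|\,\|\nabla f(z)\|.$$

The first corresponds to relative perturbations of the individual coefficients, as in the error bound for Horner's rule. The second corresponds to normwise perturbations of the arguments.

**Definition 2.1**

A program for $f$ is *$\beta$-stable* if there is a constant $K$ such that for almost all $z\in\mathbb C^m$,

$$\text{(2.4)}\qquad|fl(f(z))-f(z)|\le K\zeta\beta(z)+O(\zeta^2).$$

The remainder may depend on $z$. ■

Since $f$ is scalar, such an error can be attributed, to first order, to perturbations of the value, the arguments and the data. Thus (2.4) expresses Woźniakowski's hypothesis of a well-behaved evaluation.

**Definition 2.2**

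A *rational iteration* for (2.3) is $X_{k+1}=\varphi(X_k;y,b)$, where $X_k\in\mathbb C^r$ has first component $x_k$ and $\varphi$ is a program. We require a vector $X^*(z)$ of rational functions with first component $x$ such that, after the substitution $X=X^*(z)$, $b=f(z)$,

(i) no divisor in $\varphi$ vanishes identically,

(ii) $\varphi=X^*$,

(iii) $\det(I-\varphi_X)\not\equiv0$.

The iteration is *$\beta$-stable* if there is a constant $K$ such that for almost all $z=(\alpha,y)$, with $b=f(z)$, every computed sequence which starts sufficiently close to $X^*(z)$ satisfies

$$\text{(2.5)}\qquad\overline{\lim_k}\,|x_k-\alpha|\le K\zeta\,\frac{\beta(z)}{|f_x(z)|}+O(\zeta^2).$$ ■

Inequality (2.5) is Woźniakowski's stability condition. The further components of $X$ may hold earlier iterates, approximate inverses or matrix factors. Condition (i) says that a step can be executed at the solution, which excludes the unguarded secant and Steffensen formulas. Condition (iii) follows from local geometric convergence. We do not assume that the iteration evaluates $f$, and we put no restriction on $K$.

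## 3. SENSITIVITIES

A *prime* will mean an irreducible polynomial in $\mathbb C[z]$, up to a constant factor, other than the variables $z_i$. For a nonzero rational function $u$ let $\operatorname{ord}_qu$ be the exponent of the prime $q$ in $u$. Put

$$L_q(u)=u\operatorname{ord}_qu,\qquad L_q(0)=0.$$

Then $L_q$ vanishes on constants and on variables, and it obeys the product and quotient rules:

$$\text{(3.1)}\qquad L_q(uv)=vL_q(u)+uL_q(v),\qquad L_q(u/v)=L_q(u)/v-uL_q(v)/v^2.$$

It is not additive. We denote the defect by

$$\text{(3.2)}\qquad\langle u,v\rangle_q=L_q(u+v)-L_q(u)-L_q(v).$$

From (3.1), for every rational function $\lambda$,

$$\text{(3.3)}\qquad\langle\lambda u,\lambda v\rangle_q=\lambda\langle u,v\rangle_q.$$

Consider a program whose inputs are given values in $\mathbb C(z)$ such that no divisor is zero. Attach a weight $\ell_o\in\mathbb C(z)$ to each output $o$. Let $\lambda_w$ be the derivative of $\sum_o\ell_oo$ with respect to an additive perturbation of the node $w$, with the weights held fixed. For an addition $w=u\pm v$ define

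$$P_w=\lambda_wu,\qquad Q_w=\pm\lambda_wv.$$

These are the derivatives of $\sum_o\ell_oo$ with respect to the errors $\delta_1,\delta_2$ in (2.1).

**Lemma 3.1**

For every prime $q$,

$$\text{(3.4)}\qquad\sum_{\text{outputs }o}\ell_oL_q(o)=\sum_{\text{inputs }u}\lambda_uL_q(u)+\sum_{\text{additions }w}\langle P_w,Q_w\rangle_q.$$

**Proof**

Regard $L_q(w)$ as a first-order error in the node $w$. By (3.1), these errors pass through products and quotients according to the linearized program. At an addition $w=u\pm v$ they do the same, except for a local error $\langle u,\pm v\rangle_q$. Constants carry no error.

By linearity, the weighted output error is the sum of all input errors and local errors, each multiplied by the corresponding $\lambda$. Now apply (3.3). ■

For a gauge $\beta$ define the linear space

$$V(\beta)=\{p\in\mathbb C[z]:\ |p|\le C\beta\text{ on }\mathbb C^m\text{ for some }C\}.$$

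**Lemma 3.2**

A rational function $u$ with $|u(z)|\le K\beta(z)$ for almost all $z\in\mathbb C^m$ belongs to $V(\beta)$.

**Proof**

Write $u$ in lowest terms. A nonconstant denominator would vanish at some point where the numerator does not, and $u$ would be unbounded near that point. Hence $u$ is a polynomial. The inequality extends to all $z$ by continuity. ■

## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR STABILITY

Let $V$ be a linear space of polynomials. A *certificate* for $f$ in $V$, of length $s$, is a list of pairs $P_j,Q_j\in V$ such that

$$\text{(4.1)}\qquad\sum_{j=1}^s\langle P_j,Q_j\rangle_q=L_q(f)\qquad\text{for every prime }q.$$

For example, suppose $V$ contains all terms of $f$. Let $P_j$ be the sum of the first $j$ terms and $Q_j$ the next term. Then the sum in (4.1) telescopes to $L_q(f)$.

**Theorem 4.1**

Let $\beta$ be a gauge for $f$. In the model (2.1) the following are equivalent.

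(i) There is a $\beta$-stable program for $f$.

(ii) There is a $\beta$-stable rational iteration for $f(x,y)=b$.

(iii) There is a certificate for $f$ in $V(\beta)$.

If the program in (i), or one step of the iteration in (ii), has $s$ additions, then there is a certificate of length at most $s$.

**Proof**

(i) ⇒ (iii). Give the output weight $1$. Allow only one nonzero error in (2.1) and let $\zeta\to0$ in (2.4). This gives $|P_w|,|Q_w|\le K\beta$ almost everywhere. By Lemma 3.2, $P_w,Q_w\in V(\beta)$. The inputs are variables, so (3.4) becomes (4.1).

(ii) ⇒ (iii). Give $\varphi$ the inputs $X^*(z),y,f(z)$. As output weights take the row vector

$$\ell=f_x\,e_1^T(I-\varphi_X)^{-1}.$$

Perturb the first operand of an addition $w$ by the same factor $1+\delta$ at every step. By the implicit function theorem, for almost all $z=(\alpha,y)$ the perturbed iteration has a fixed point near $X^*(z)$. Its first component is

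$$\alpha+\delta P_w/f_x+O(\delta^2).$$

The constant sequence at this point is a computed sequence. Hence (2.5) gives $|P_w|\le K\beta$, and likewise $|Q_w|\le K\beta$. Thus $P_w,Q_w\in V(\beta)$.

Differentiating $X^*=\varphi(X^*;y,f)$ with respect to $x$ gives $(I-\varphi_X)X^*_x=\varphi_bf_x$. Multiplying by $\ell$, we get $\ell\varphi_b=1$. Therefore (3.4) reads

$$\ell(I-\varphi_X)L_q(X^*)=L_q(f)+\sum_w\langle P_w,Q_w\rangle_q,$$

where $L_q$ acts componentwise. The left side equals $f_xL_q(x)=0$. So the pairs $-P_w,-Q_w$ form a certificate.

(iii) ⇒ (i). Put $R_j=P_j+Q_j$. Evaluate each prime factor $q$ of the nonzero polynomials among $f,P_j,Q_j,R_j$ exactly once, by any program. For almost all $z$ its computed value is $q(1+\varepsilon_q)$ with $\varepsilon_q=O(\zeta)$. We need no uniform bound on $\varepsilon_q$.

Form $f,P_j,Q_j,R_j$ as products of these values, variables and constants. Each such polynomial $p$ has the computed value

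$$\hat p=p+\sum_qL_q(p)\,\varepsilon_q+\theta_pp+O(\zeta^2),\qquad|\theta_p|\le\zeta\deg p.$$

Return

$$\hat f-\sum_j(\hat R_j-\hat P_j-\hat Q_j).$$

In exact arithmetic this equals $f$. By (4.1), the coefficient of every $\varepsilon_q$ is zero. The remaining first-order errors, including those of the final additions, are at most

$$C\zeta\Big(|f|+\sum_j(|P_j|+|Q_j|)\Big)\le K\zeta\beta.$$

(i) ⇒ (ii). Following Woźniakowski, use Newton iteration with the stable program for $f$ and any program for $f_x$. For almost all $z=(\alpha,y)$ and for $x_k$ near $\alpha$,

$$x_{k+1}-\alpha=O(|x_k-\alpha|^2+\zeta|x_k-\alpha|)+\xi_k,$$

$$|\xi_k|\le\zeta\Big(|\alpha|+\frac{K\beta+2|f|}{|f_x|}\Big)+O(\zeta^2).$$

Since $|f|+|\alpha f_x|\le C\beta$, this implies (2.5). ■

Thus, for the family (2.3), Woźniakowski's sufficient condition is also necessary. If any rational iteration is stable, then so is a suitable implementation of Newton iteration.

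We now extract a consequence of (4.1) which can be used for lower bounds.

**Theorem 4.2**

Let $f$ be irreducible of degree $n\ge2$, and let all elements of $V$ have degree at most $n$. If $f$ has a certificate in $V$ of length $s$, then

$$\text{(4.2)}\qquad f=g_1+\dots+g_t,\qquad t\le2s,$$

where each $g_i$ belongs to $V$ and has no irreducible factor of degree greater than $n/2$.

**Proof**

A nonzero $p\in V$ has at most one irreducible factor of degree greater than $n/2$, counted with multiplicity. Put $\bar p=0$ if it has one, and $\bar p=p$ otherwise. Put also $\bar0=0$. Then

$$\sum_{\deg q>n/2}L_q(p)=p-\bar p.$$

Sum (4.1) over these primes and use $R_j=P_j+Q_j$. We get

$$\text{(4.3)}\qquad f=\sum_{j=1}^s(\bar P_j+\bar Q_j-\bar R_j).$$

A bracket with three nonzero terms equals $P_j+Q_j-R_j=0$. Every other bracket contributes at most two terms. ■

The lower bounds below rest on the fact that every single term of (4.2) satisfies the error bound, that is, $|g_i|\le C\beta$.

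## 5. THE COST OF STABILITY

In this section the data are the coefficients. The *Newton polytope* of a polynomial is the convex hull of its exponent vectors.

The exponents of any $p\in V(\beta_c)$ lie in the Newton polytope of $f$. Otherwise an integer vector $\omega$ would separate one of them from this polytope. After the substitution $z_i\to\rho^{\omega_i}z_i$, the quotient $|p|/\beta_c$ would then be unbounded as $\rho\to\infty$, for almost all $z$.

Let $A=(a_{ij})$ be an $n\times n$ matrix, $n\ge2$. Let $W$ be the span of the $n!$ monomials $a_{1\pi(1)}\cdots a_{n\pi(n)}$. For $f=\det A$, the gauge $\beta_c$ is the permanent $\operatorname{per}|A|$. Moreover $V(\beta_c)=W$, because an integer doubly stochastic matrix is a permutation matrix.

**Lemma 5.1**

If the irreducible factors of a nonzero $g\in W$ have degrees $k_1,\dots,k_r$, then $g$ has at most $k_1!\cdots k_r!$ terms. If all $k_i\le n/2$, this number is at most $\lfloor n/2\rfloor!\,\lceil n/2\rceil!$.

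**Proof**

The polynomial $g$ is homogeneous of degree one in each row and in each column. Its factors are therefore homogeneous of degree zero or one in each row and column. A factor of degree $k$ uses $k$ rows and $k$ columns, and has at most $k!$ terms.

If all $k_i\le n/2$, the vector $(\lceil n/2\rceil,\lfloor n/2\rfloor,0,\dots,0)$ majorizes $(k_1,\dots,k_r)$. The second claim follows because $\log k!$ is convex. ■

**Theorem 5.2**

In the model (2.1), every $\beta_c$-stable program for $\det A$ has at least

$$\text{(5.1)}\qquad\frac12\binom n{\lfloor n/2\rfloor}$$

additions. The same bound holds for one step of every $\beta_c$-stable rational iteration for

$$\text{(5.2)}\qquad\det(A+xI)=b.$$

In both cases $O(n2^n)$ operations suffice, with $K=O(n^2)$. Without the stability requirement, $O(n^3)$ operations suffice.

**Proof**

The determinant is irreducible. By Theorems 4.1 and 4.2, a stable program with $s$ additions expresses it as a sum of at most $2s$ elements of $W$ whose factors have degree at most $n/2$. Counting terms by Lemma 5.1 gives

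$$n!\le2s\,\lfloor n/2\rfloor!\,\lceil n/2\rceil!,$$

which is (5.1).

The polynomial $f=\det(A+xI)$ is homogeneous and reduces to $\det A$ at $x=0$. Hence it is irreducible too. A stable iteration with $s$ additions per step yields (4.2). Put $x=0$ there. The face of the Newton polytope of $f$ on which $x$ has exponent zero is the Newton polytope of $\det A$. So each $g_i$ becomes zero or an element of $W$ with factors of degree at most $n/2$, and the same count applies.

For the upper bound, compute all $k\times k$ minors in the first $k$ rows, for $k=2,\dots,n$, by expansion along the last row. This takes $O(n2^n)$ operations. Every monomial acquires at most $n(n+1)/2$ factors $1+\delta$. Hence the error is at most

$$\text{(5.3)}\qquad\big((1+\zeta)^{n(n+1)/2}-1\big)\beta_c.$$

Differentiating a program with respect to $x$ increases its length by a constant factor, so Newton iteration has the stated cost. Elimination without pivoting gives the $O(n^3)$ bounds in the same way. ■

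**Example 5.3. Matrix Multiplication**

Suppose a program computes $AB$ for complex $n\times n$ matrices, $n\ge2$, with entrywise error at most $K\zeta|A||B|+O(\zeta^2)$ in the model (2.1). We show that it has at least $n^3/2$ additions. This is an analogue of Miller's theorem which allows divisions.

For the output $(i,j)$, the space $V_{ij}=V(\beta_c)$ is spanned by the $n$ monomials $a_{ik}b_{kj}$. An element with two or more terms is irreducible. By (4.3), at least $n/2$ additions give a nonzero bracket for this output.

For such an addition $w=u\pm v$, the polynomials $P_w,Q_w,P_w+Q_w$ are nonzero. One is irreducible and another is a monomial, so they have no common factor. They are proportional to $u,\pm v,w$. The addition therefore determines them up to a constant, independently of the output. Distinct spaces $V_{ij}$ meet only in zero, so distinct outputs need distinct additions. ■

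We now turn to the model (2.2). Here we require a bound without a remainder, such as (5.3). Beltrán, Noferini and Vannieuwenhoven (2024) give reasons to prefer such bounds. It is enough to have one at a single precision.

**Theorem 5.4**

Let a program compute $\det A$. Suppose that for one $\zeta>0$ and some $K$, all its executions in the model (2.2) on complex matrices satisfy

$$|fl(\det A)-\det A|\le K\operatorname{per}|A|$$

whenever no division by zero occurs. Then the number of its additions is at least (5.1).

**Proof**

*Step 1. Perturbing the program.* List the constants first, and call all other nodes *free*. Multiply each free node $u$, inputs included, by a real factor $\tau_u$ close to $1$. The perturbed program computes a rational function $f_\tau$ bounded by a multiple of $\operatorname{per}|A|$. By Lemma 3.2, $f_\tau\in W$.

From now on, node values and the derivatives $\lambda_u$ refer to the perturbed program. Since $W$ is finite dimensional, every free node satisfies

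$$\text{(5.4)}\qquad\mu(u):=\lambda_uu=\tau_u\,\partial f_\tau/\partial\tau_u\in W.$$

For $\tau$ close enough to $1$, all $n!$ coefficients of $f_\tau$ are nonzero. Then $f_\tau$ is irreducible by Lemma 5.1. It suffices to choose $\tau$ so that $f_\tau$ has a certificate in $W$ no longer than the number of additions. Theorem 4.2 and Lemma 5.1 then give (5.1).

*Step 2. Valuations.* We use two kinds of valuations $\nu$. The first kind is $\operatorname{ord}_q$, for all irreducible $q$, including the variables. The second kind is $\nu_\omega$ for integer weight vectors $\omega$, where $\nu_\omega$ of a polynomial is the least weight of its monomials.

Call a rational function $u$ *good for $\nu$* if $\nu(u)\ge0$ in the first case, and if $\nu(u)\ge\nu(\det)$ in the second. Sums of good functions are good. A function lies in $W$ if and only if it is good for every $\nu$.

For nonzero $u,v$ write $u\sim_\nu v$ if $\nu(1+v/u)>0$ or $\nu(1-v/u)>0$. This is an equivalence relation. A *vertex* will mean a nonzero node value, taken up to sign. Distinct vertices given by constants are never equivalent.

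Choose the factors $\tau_u$ successively so that

(a) a nonzero free node differs, even up to sign, from every earlier node;

(b) for no $\nu$ are three distinct vertices equivalent.

This is possible. Two distinct earlier vertices are equivalent for only finitely many valuations of the first kind, and there are countably many of the second kind. For each such valuation, at most two values of $\tau_u$ make the new node equivalent to those vertices. Thus (a) and (b) exclude only countably many values of $\tau_u$.

*Step 3. Grouping the additions.* Call an addition *proper* if its operands give two distinct vertices. Otherwise one operand is zero or the operands agree up to sign, and the addition contributes nothing to (3.4).

Group together the proper additions which form the same sum $u+v$ of the same two vertices, up to an overall sign. Here signs are absorbed in $u$ and $v$. By (3.3), a group contributes a single term $\langle P,Q\rangle_q$ to (3.4), where $P=\Lambda u$ and $Q=\Lambda v$ for some rational function $\Lambda$. Moreover $P+Q$ is a sum of quantities (5.4), so $P+Q\in W$. Regard the group as an *edge* which carries $P$ at the vertex $u$ and $Q$ at the vertex $v$.

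At the vertex of a free node $u$, the carried quantities add up to an element of $W$. Indeed, the chain rule expresses $\mu(u)$ as a sum over the uses of $u$. Use as the output contributes $f_\tau$. Use in a product or quotient $w$ contributes $\pm\mu(w)$. The uses in an improper addition $w$ together contribute $\mu(w)$, by (a). What remains is the sum of the carried quantities.

*Step 4. Every carried quantity lies in $W$.* Fix $\nu$. Say that an edge *cancels* if $\nu(u+v)>\min(\nu(u),\nu(v))$. If it does not cancel, then

$$P=(P+Q)\,\frac u{u+v}$$

is good, and so is $Q$.

If it cancels, then $u\sim_\nu v$. Hence one end, say $u$, comes from a free node. No other edge at $u$ cancels, since by (b) its other end would be $v$, and $u+v$ and $u-v$ cannot both cancel. All other quantities carried at $u$ are therefore good. By Step 3, $P$ is good, and hence so is $Q$.

Thus all $P,Q$ lie in $W$. Lemma 3.1, applied to the perturbed program, shows that they form a certificate for $f_\tau$. ■

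## 6. EQUATIONS WITH NO STABLE RATIONAL ITERATION

We now take the arguments themselves as the data.

**Theorem 6.1**

Let $f$ be irreducible of degree $n\ge2$. Suppose $f$ and $\nabla f$ vanish on an irreducible variety $Z$ which lies on no hypersurface of degree at most $n/2$. Then in the model (2.1) there is no $\beta_z$-stable program for $f$, and no $\beta_z$-stable rational iteration for $f(x,y)=b$.

**Proof**

The elements of $V(\beta_z)$ have degree at most $n$ and vanish on $Z$. Since $Z$ is irreducible, every nonzero element has an irreducible factor which vanishes on $Z$. This factor has degree greater than $n/2$. Hence (4.2) is impossible, and Theorem 4.1 applies. ■

**Corollary 6.2**

For $n\ge3$, in the model (2.1), there is no $\beta_z$-stable program for $\det A$ and no $\beta_z$-stable rational iteration for (5.2).

**Proof**

Let $Z$ be the set of matrices of rank at most $n-2$. It is irreducible, being the set of products of an $n\times(n-2)$ and an $(n-2)\times n$ matrix. The determinant and its gradient vanish on $Z$.

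Take a nonzero polynomial of degree at most $n-2$ and choose one of its monomials. Set all entries which do not occur in this monomial to zero. The polynomial remains nonzero, and the resulting matrices lie in $Z$. So the polynomial does not vanish on $Z$. Finally, $\lfloor n/2\rfloor\le n-2$.

For (5.2), use the coordinates $(x,A+xI)$ and the variety $\mathbb C\times Z$. ■

Stability with respect to relative changes of the individual entries is a stronger requirement, so it is excluded as well.

**Example 6.3. Stability Without Well-Behavior**

Woźniakowski showed that these two properties coincide for scalar problems. For maps, one may be attainable while the other is not. Let $z=(A,B)$ be a pair of complex $3\times3$ matrices and let

$$F(z)=\big(\det A,\ (a_{ij}^3-b_{ij}^3)_{i,j}\big).$$

Termwise evaluation has error $O(\zeta\|z\|^3)$, while $\|F'(z)\|\ge c\|z\|^2$. So this program is normwise stable.

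Suppose some program were well-behaved in the model (2.1), that is,

$$fl(F(z))=(I+\Delta F)F(z+\Delta z)+O(\zeta^2),\qquad\|\Delta F\|\le K\zeta,\quad\|\Delta z\|\le K\zeta\|z\|.$$

Its first output would be stable for the gauge $\beta=\|F\|+\|z\|\,\|\operatorname{adj}A\|$. By Theorem 4.2, $\det A$ would be a sum of elements of $V(\beta)$ which split into factors of degree one. Put $B=A$. Each summand then vanishes on the matrices of rank at most one. As in Corollary 6.2, it vanishes identically, which is a contradiction. ■

We close with the role of the assumptions.

*Real data.* Complex data were needed to exclude poles in Lemma 3.2. Consider a real program in which every real irreducible factor of the numerator of every divisor takes both signs. This includes all programs without division. The denominators of $P_w,Q_w$ contain only such factors. Their real zeros are Zariski dense in their complex zeros (Bochnak, Coste and Roy (1998), Theorem 4.5.1), so stability for real data already excludes poles.

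The argument with Newton polytopes works with real points, and the real matrices of rank at most $n-2$ are Zariski dense in $Z$. Hence the statements about $\det A$ in Theorem 5.2 and Corollary 6.2 hold for these programs on real data.

*Comparisons.* Elimination with partial pivoting computes determinants with a normwise backward error $K(n)\zeta$. Thus Corollary 6.2 fails once moduli may be compared. Together with the preceding remark, this shows that for $n\ge3$, in the model (2.1), a stable real rational algorithm for the determinant must either make comparisons or divide by a quantity having a nonconstant irreducible factor that never changes sign. Pivoting does the first, and orthogonalization does the second.

*The rounding model.* We do not know whether Theorems 4.1 and 5.2 remain true for first-order bounds in the model (2.2).
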